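\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{parameter}[theorem]{Parameter Assumption}
\newtheorem{hypothesis}[theorem]{Induction Hypothesis}

\newcommand{\V}{\mathcal{V}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\Av}{\mathbb{S}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\tOm}{\tilde{\Omega}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Towards Understanding FixMatch Without Training Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
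Semi-supervised learning (SSL) with FixMatch can succeed on images where
supervised learning (SL) fails. \citet{li2025fixmatch} explained this in the
multi-view data model: a convolutional network trained by FixMatch on $k$
classes reaches margin $\Omega(\log k)$ on its training data and on both
multi-view and single-view test data. Their proof has two phases and imports
the first from a long analysis of SL. We give a short, self-contained proof
of this theorem with no phases. It rests on two observations. An image that
contains an unlearned feature strengthens it through the labeled loss if the
network is unsure of the image, and through the unlabeled loss if the network
is sure of the right label. A wrong pseudo-label cannot inflate a learned
feature, because labeled images of the same kind push back at least as hard.
The proof applies the confidence threshold at every iteration and gives an
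explicit training time.
\end{abstract}

\section{Introduction}

Labels are expensive and unlabeled images are cheap, so it matters to know
what a network can gain from the latter. FixMatch \citep{sohn2020} is a
standard way to use them. When the network is confident about an unlabeled
image, its prediction becomes the training target for a strongly augmented
copy of that image.

\citet{li2025fixmatch} studied FixMatch in the multi-view model of
\citet{allenzhu2023}, where each class has two semantic features. SL
typically learns one of them and fails on about half of the images that show
only one. The main theorem of \citet[Theorem~4]{li2025fixmatch} states that
FixMatch classifies these images too. Its proof starts from the network that
SL produces, and so depends on the lottery-ticket and noise-memorization
analysis of \citet{allenzhu2023}. It then runs a second induction for a
modified algorithm, SA-FixMatch, and transfers the result to FixMatch.

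\textbf{Contributions.} We show that the theorem can be proved without
knowing what SL learns.

Firstly, we prove it by treating each feature separately and all features
alike. One lemma shows that a feature's score grows while it is below
$0.9\log k$. Another shows that the score stops growing at $2.1\log k$. The
multi-view margin then follows from $2\cdot0.9>0.8\cdot2.1$. The only outside
results we use are standard tail bounds.

Secondly, the proof follows FixMatch from initialization. It does not assume
that the unlabeled loss is inactive early on, or that confident pseudo-labels
are correct. It shows that $k^{2+\delta}/\eta$ iterations suffice, where
$\eta$ is the learning rate and $\delta$ is a small constant.

Finally, a separate argument, not needed for the theorem, shows that the
guarantee persists for any polynomial training time under some further
conditions.

\section{Related Works}

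\paragraph{SSL Generalization.}
The idea that one view of an example can supply labels for learning another
goes back to co-training \citep{blum1998}. \citet{kou2023} separate SSL from
SL for a convolutional network that is pretrained with pseudo-labelers and
then linearly probed. The closest work is \citet{li2025fixmatch}. The theorem,
the model of strong augmentation, and the insight that masking a learned
feature exposes an unlearned one are theirs. We know of no other proof of
their theorem.

\paragraph{Feature Learning.}
From \citet{allenzhu2023} we take the data model and the network, the use of
an induction on feature and noise correlations, and the doubling argument for
growth from a small initialization. Bounding a correlation by looking at the
last time it crossed a level is also standard; see \citet{cao2022}. The effect
of augmentation on feature learning in SL is studied by \citet{shen2022},
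\citet{chidambaram2023}, \citet{oh2024} and \citet{li2025aug}. The new steps
here are the two comparisons between labeled and unlabeled data in
Lemmas~\ref{lem:grow} and~\ref{lem:stop}.

\section{Problem Setup}

We use the setting of \citet{li2025fixmatch}. Asymptotic notation refers to
$k\to\infty$, and $\tO,\tOm$ hide powers of $\log k$. We write
$[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

\subsection{Multi-View Data Distribution}

Class $i\in[k]$ has features $\V_i=\{v_{i,1},v_{i,2}\}$, and the set $\V$ of
all $2k$ features is orthonormal in $\mathbb{R}^d$. Fix integers $q\ge3$ and
$C_p\ge1$.

\begin{definition}[Data distribution, \citealp{allenzhu2023}]\label{def:data}
A sample $(X,y)\sim\mathcal D$ has a uniform label $y\in[k]$ and $P=k^2$
patches. It is single-view ($\mathcal D_s$) with probability $\mu$ and
multi-view ($\mathcal D_m$) otherwise. Its feature set $\V(X)$ consists of
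$\V_y$ and of \emph{noisy features}: each $v\notin\V_y$ is included
independently with probability $s/k$. The features $v\in\V(X)$ occupy disjoint
sets $\Pa_v$ of $C_p$ patches, and
\[
x_p=z_pv+\sum\nolimits_{v'\in\V}\alpha_{p,v'}v'+\xi_p\qquad(p\in\Pa_v),
\]
with $z_p\ge0$, $\alpha_{p,v'}\in[0,\gamma]$ and independent noise
$\xi_p\sim\mathcal N(0,\sigma_p^2\mathbf I)$. The remaining
\emph{background} patches have the same form with $z_p=0$ and
$\xi_p\sim\mathcal N(0,\gamma^2k^2\mathbf I/d)$. Put
$Z_v=\sum_{p\in\Pa_v}z_p$.

\textbf{(a)} In a multi-view sample, each $v\in\V_y$ has $Z_v$ and
$\sum_{p\in\Pa_v}z_p^q$ in $[1,O(1)]$. The law of $Z_v$ is \emph{left-close}:
given the label, $Z_v\le1+o(1)$ with probability $\tOm(1)$. Noisy features
have $Z_v\le0.4$.

\textbf{(b)} In a single-view sample, one uniformly chosen \emph{main} feature
of $\V_y$ has $Z_v\in[1,O(1)]$. The other has $Z_v=O(\rho)$, where
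$\rho=k^{-0.01}$. Noisy features have $Z_v\le\Gamma$.
\end{definition}

The original definition also bounds the weak coefficients from below and
requires the noisy ones to be right-close. The main theorem does not need
these conditions.

\subsection{FixMatch for Training Neural Networks}

\paragraph{Neural Network.}
The outputs and class probabilities are
\[
F_i(X)=\sum_{r\in[m]}\sum_{p\in[P]}\phi(\ip{w_{i,r}}{x_p}),\qquad
\ell_i(X)=\frac{e^{F_i(X)}}{\sum_je^{F_j(X)}}.
\]
The smoothed ReLU $\phi$ is given by $\phi(0)=0$ and
$\phi'(x)=\min\{1,(x^+/\varrho)^{q-1}\}$. For $x\in\mathbb R$ and
$z\in[0,1]$,
\begin{equation}\label{eq:phi}
z^{q-1}\phi'(x)\le\phi'(zx)\le\phi'(x),\qquad
z^q\phi(x)\le\phi(zx)\le z\phi(x),
\end{equation}
where the second pair follows by integrating the first. The kernels start
independently from $\mathcal N(0,\sigma_0^2\mathbf I)$.

\paragraph{SSL Training.}
We draw $N_l$ labeled and $N_u$ unlabeled samples independently from
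$\mathcal D$. FixMatch runs gradient descent with step $\eta$ on
\[
\mathbb E_{\mathrm{labeled}}[-\log\ell_y(X)]
+\mathbb E_{\mathrm{unlabeled}}\big[-\I\{\ell_b(X)\ge\tau\}\log\ell_b(\mathcal A(X))\big],
\qquad b=\arg\max\nolimits_j\ell_j(X).
\]
The pseudo-label $b$ and the indicator are recomputed at each iteration and
are not differentiated. The weak augmentation is the identity.

\begin{assumption}[Strong augmentation]\label{ass:aug}
With probability $1-\pi_2$, $\mathcal A$ sets to zero all patches that carry
no feature of $\V_y$. With probability $\pi_2$ it sets to zero the patches of
one feature. In a single-view sample this is the main feature. In a multi-view
sample it is $v_{y,1}$ with probability $\pi_1$ and $v_{y,2}$ otherwise.
\end{assumption}

The mask may be drawn once per sample or averaged over in the loss. Our proofs
cover both.

\section{Main Results}

We first state the guarantee, then the statement about features behind it, and
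then its extension to longer training.

\subsection{Results on Test Performance}

\citet{li2025fixmatch} leave the exponents in $\poly(k)$ and $\polylog(k)$
unspecified. The following choices suffice, and we have not optimized them.
Put $\delta=1/(10q^2)$.

\begin{parameter}\label{ass:par}
\textbf{(a)} $s$, $m$, $1/\varrho$ and $1/\Gamma$ are $\polylog(k)$, and
$m\ge\log^2k$. Also $\sigma_0^{q-2}=1/k$, $\gamma=\tO(\sigma_0/k)$ and
$\sigma_p\le d^{-1/2}\log^{-2}k$.

\textbf{(b)} $k^{10}\le N_l\le N_u\le\poly(k)$, $d\ge k^{14}$,
$\mu\le k^{-2}$ and $\eta\le k^{-5}$.

\textbf{(c)} $\tau\ge3/4$ and
$\kappa:=\min\{\pi_1\pi_2,\,(1-\pi_1)\pi_2,\,1-\tau\}\ge k^{-\delta/2}$.
\end{parameter}

For large $k$, condition (c) holds for all fixed $\pi_1,\pi_2\in(0,1)$, both
with the inverse-polylogarithmic $1-\tau$ of \citet{li2025fixmatch} and with a
constant such as $\tau=0.95$.

\begin{theorem}\label{thm:main}
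Under Assumption~\ref{ass:aug} and Parameter Assumption~\ref{ass:par}, let $k$
be large and run FixMatch for $T_0=\lceil k^{2+\delta}/\eta\rceil$ iterations.
With probability $1-e^{-\Omega(\log^2k)}$, the inequality
\begin{equation}\label{eq:margin}
F_y(X)\ge\max\nolimits_{j\ne y}F_j(X)+\Omega(\log k)
\end{equation}
holds for the trained network in both of the following senses.

\textbf{(a) Training.} It holds for every labeled and unlabeled training
sample.

\textbf{(b) Testing.} It holds with probability $1-e^{-\Omega(\log^2k)}$ over
$(X,y)\sim\mathcal D_m$, and likewise over $(X,y)\sim\mathcal D_s$.
\end{theorem}

This is Theorem~4 of \citet{li2025fixmatch} with explicit polynomials. The
proof is in Appendices~\ref{app:ind}--\ref{app:main}. It does not rely on
single-view training samples, so $\mu$ may be arbitrarily small. In particular
it covers the regime in which \citet{allenzhu2023} show that SL misclassifies
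about half of $\mathcal D_s$.

\subsection{Results on Feature Learning Process}

For $v\in\V_i$ we measure how well $v$ is learned by the score
\[
R_v=\sum\nolimits_{r\in[m]}\phi(a_{v,r}),\qquad a_{v,r}=\ip{w_{i,r}}{v}.
\]

\begin{theorem}\label{thm:feat}
In the setting of Theorem~\ref{thm:main}, with probability
$1-e^{-\Omega(\log^2k)}$, every $v\in\V$ satisfies
\[
0.9\log k-o(1)\le R_v^{(T_0)}\le2.1\log k+o(1).
\]
\end{theorem}

For the lower bound, suppose that $R_v$ is small and take a multi-view image
of its class. If the network is unsure of the true label, a labeled copy of
the image has a sizeable gradient along $v$. If the network is sure, an
unlabeled copy passes the threshold, and masking the other feature again gives
a sizeable gradient along $v$. The two training sets have nearly the same
distribution, so we never need to know which case occurs.

For the upper bound, images of the right class give almost no gradient once
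$R_v$ is large. The remaining upward force comes from wrong pseudo-labels, and
labeled images of the same kind cancel it.

\textbf{Comparison to the Earlier Analysis.}
\citet{li2025fixmatch} use the scores $\Phi_{i,l}=\sum_ra_{v,r}^+$ for
$v=v_{i,l}$, and $\Phi_i=\Phi_{i,1}+\Phi_{i,2}$. Since
$R_v\le\Phi_{i,l}\le R_v+m\varrho$, Theorem~\ref{thm:feat} gives their bounds
$\Omega(\log k)\le\Phi_{i,l}\le\tO(1)$. When $m\varrho\le1$, so that $\Phi$
approximates the network, it also gives $\Phi_i\ge0.4\Phi_j+\Omega(\log k)$.
Our proof has no set of lottery winners, no memorization stage and no
auxiliary algorithm, and it does not need the loss to converge.

\subsection{Results on Longer Training}

Theorem~\ref{thm:main} provides one polynomial training time. To reach the
others we use closeness in the joint form in which \citet{li2025fixmatch} use
it for their individual-error claim. For $v\in\V_i$ and $j\ne i$, let $A_v$ be
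the event that a sample is multi-view with $y=i$ and $Z_v\le1+1/\log k$. Let
$A_{v,j}$ be the event that, in addition, both $v'\in\V_j$ occur with
$Z_{v'}\ge0.4-1/\log k$. Let $N_{u,s}$ be the number of unlabeled single-view
samples.

\begin{proposition}\label{prop:long}
Suppose also that $\pi_1,\pi_2$ are constants, $m\varrho\le1$,
$\Pr[A_v]=\tOm(k^{-1})$ and $\Pr[A_{v,j}]=\tOm(k^{-3})$. Let $T\ge T_0$ with
$\eta T\le\poly(k)$. Then Theorem~\ref{thm:main} holds after $T$ iterations,
provided that $N_{u,s}/N_u$ and $d^{-1/2}$ are at most $k^{-6}/(\eta T)$.
\end{proposition}

See Appendix~\ref{app:long} for the proof.

\section{Conclusion}

The guarantee for FixMatch in the multi-view model follows from a lower and an
upper bound on each feature's score. Both come from considering the labeled
and unlabeled gradients together.

\textbf{Limitations.} Two parameter ranges mentioned in the appendix of
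\citet{li2025fixmatch} lie outside our results. (a) They remark that $\pi_2$
may be inverse polynomial in $k$. We allow every fixed $\pi_2$, and decay as
long as $\kappa\ge k^{-\delta/2}$, but not faster decay. (b) For a second phase
of $T_2$ iterations they allow $N_{u,s}/N_u$ up to $k^2/(s\eta T_2)$, while
Proposition~\ref{prop:long} asks for a polynomially smaller ratio. Their own
estimate also needs a smaller ratio: at the stated one, the last increment in
their correlation-growth lemma sums to $\tO(\rho k/s)$ rather than $\tO(1)$.
We do not reprove the negative result for SL.

\appendix

\section{Induction Hypothesis}\label{app:ind}

\emph{Time} means $\eta$ times the number of iterations. The \emph{speed} of a
quantity is its signed change in one iteration divided by $\eta$. Put
$\beta=\sigma_0k^{2\delta}$. From $\sigma_0^{q-1}=\sigma_0/k$ and
$\delta=1/(10q^2)\le1/90$ we get
\begin{equation}\label{eq:num}
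k^{-1}\le\sigma_0\le k^{-10q\delta},\qquad
\beta^{q-1}\le\sigma_0k^{-0.9},\qquad
P(\sigma_0\beta)^{q-1}=\sigma_0^2k^{2\delta(q-1)}\le\sigma_0 .
\end{equation}

\begin{lemma}[random data and initialization]\label{lem:rand}
Fix a family of $e^{\tO(k)}$ functions of a sample and its mask, with values
in $[0,O(1)]$. With probability $1-e^{-\Omega(\log^2k)}$ the following hold.

\textbf{(a)} Every training sample has $\tO(1)$ features, and its patches have
norm $O(1)$. Its noise vectors have norm at most $2\log^{-2}k$ in feature
patches and $2\gamma k$ in background patches.

\textbf{(b)} A training noise vector has inner product $\tO(d^{-1/2})$ in
absolute value with every feature and with every training patch other than its
own.

\textbf{(c)} $\|w_{i,r}^{(0)}\|\le2\sigma_0\sqrt d$, and
$|\ip{w_{i,r}^{(0)}}{x}|\le\sigma_0\|x\|\log k$ when $x$ is a feature or a
training noise vector. Also $\max_ra_{v,r}^{(0)}\ge\sigma_0$ for every $v$.

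\textbf{(d)} The labeled and the unlabeled average of each function in the
family are within $k^{-4}$ of its expectation.
\end{lemma}

\begin{proof}
Parts (a)--(c) follow from binomial and Gaussian tail bounds and a union bound
over $\poly(k)$ events. The last claim of (c) fails for a given $v$ with
probability at most $0.85^m$. For (d), an average of $N$ independent variables
in $[0,C]$ deviates from its mean by more than $\varepsilon$ with probability
at most $2e^{-2N\varepsilon^2/C^2}$ \citep{hoeffding1963}. Here this is
$e^{-\Omega(k^2)}$, which survives the union bound over the family.
\end{proof}

We work on this event from now on. The family consists of the indicators and
functions to which we apply (d) below. Each is specified by $O(1)$ indices and
at most one point of a fixed grid of size $e^{\tO(k)}$, so the family does not
depend on the data.

Say that a sample \emph{involves} class $j$ if $\V(X)\cap\V_j\ne\emptyset$,
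and write $\I_j$ for the indicator of this event. Say that it \emph{doubles}
$j$ if $j\ne y$ and $\V_j\subseteq\V(X)$. By Definition~\ref{def:data} and
(d), for $i\ne j$ both training sets have the frequencies
\begin{equation}\label{eq:freq}
\begin{aligned}
&\text{involves }i:\ \tO(k^{-1}), &\qquad&\text{involves $i$ and $j$}:\ \tO(k^{-2}),\\
&\text{label $i$, doubles }j:\ \tO(k^{-3}), &&\text{label $i$, single-view}:\ O(k^{-3}).
\end{aligned}
\end{equation}
Summing the third bound, the samples that double a given class have frequency
$\tO(k^{-2})$. So do the samples of a given label that double some class.

\begin{hypothesis}\label{hyp}
For all $i\in[k]$, $r\in[m]$ and $v\in\V$:

\textbf{(a)} $\ip{w_{i,r}}{v}\ge-\beta$, and $\ip{w_{i,r}}{v}\le\beta$ if
$v\notin\V_i$;

\textbf{(b)} $|\ip{w_{i,r}-w_{i,r}^{(0)}}{\xi}|\le k^{-2}$ for every training
noise vector $\xi$;

\textbf{(c)} $R_v\le2.1\log k+1$.
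\end{hypothesis}

Lemmas~\ref{lem:func}--\ref{lem:stop} concern one iteration at which this
hypothesis holds. Lemma~\ref{lem:close} shows that it holds up to iteration
$T_0$.

\section{Gradient Calculations and Function Approximation}\label{app:grad}

\paragraph{Function Approximation.}
Let $\tilde X$ be a sample, possibly masked. Put
$f_v(\tilde X)=\sum_r\sum_{p\in\Pa_v}\phi(z_pa_{v,r})$ if $v$ occurs in $X$
and is kept by the mask, and $f_v(\tilde X)=0$ otherwise. For a kept feature,
\eqref{eq:phi} gives
\begin{equation}\label{eq:f}
\begin{aligned}
R_v\le f_v&\le Z_v^qR_v &&\text{if $X$ is multi-view and $v\in\V_y$},\\
f_v&\ge C_p^{-q}R_v &&\text{if $X$ is single-view with main feature $v$},\\
f_v&\le Z_vR_v &&\text{if $v$ is noisy}.
\end{aligned}
\end{equation}
The first lower bound is immediate if some $z_p\ge1$, and otherwise uses
$\sum_pz_p^q\ge1$. The first upper bound uses
$\sum_p\phi(z_pa)\le\phi(Z_va)$. The second line uses $\max_pz_p\ge1/C_p$.

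\begin{lemma}[function approximation]\label{lem:func}
For every training sample and all $i,r$,
\begin{equation}\label{eq:pre}
\ip{w_{i,r}}{x_p}=z_p\ip{w_{i,r}}{v}\pm o(\sigma_0)\qquad(p\in\Pa_v).
\end{equation}
The sum of $\phi'(\ip{w_{i,r}}{x_p})$ over the patches that carry no feature
of $\V_i$ is $\tO(\sigma_0)$, and
\begin{equation}\label{eq:F}
F_i(\tilde X)=\sum\nolimits_{v\in\V_i}f_v(\tilde X)\pm\tO(\sigma_0).
\end{equation}
This remains true if part (c) of the hypothesis is weakened to
$R_v=O(\log k)$.
\end{lemma}

\begin{proof}
We have $a_{v,r}\le R_v+\varrho=O(\log k)$. So the terms $\alpha_{p,v'}v'$
contribute at most $\gamma(2k\beta+O(\log k))=\tO(\sigma_0\beta)$ to
$|\ip{w_{i,r}}{x_p}|$. By Lemma~\ref{lem:rand}(a,c) and part (b) of the
hypothesis, $\xi_p$ contributes $o(\sigma_0)$ in a feature patch and
$\tO(\sigma_0^2)$ in a background patch. This proves \eqref{eq:pre}.

The $\tO(1)$ patches with a feature outside $\V_i$ therefore have
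preactivation $O(\beta)$, and background patches have preactivation
$\tO(\sigma_0\beta)$. The sum of $\phi'$ over both kinds is
$\tO(\beta^{q-1}+P(\sigma_0\beta)^{q-1})=\tO(\sigma_0)$ by \eqref{eq:num}.
Since $\phi\le\phi'$ on $(-\infty,1]$ and $\phi$ is $1$-Lipschitz,
\eqref{eq:F} follows.
\end{proof}

To compare the two training sets, round each $a_{v,r}\in[-1,3\log k]$ to a
multiple $\hat a_{v,r}$ of $1/k$. There are $e^{\tO(k)}$ possible arrays
$\hat a$. Define $\hat f_v$ from $\hat a$ as above, put
$\hat F_i=\sum_{v\in\V_i}\hat f_v$, and let $\hat\ell$ be the softmax of
$\hat F$. Lemma~\ref{lem:rand}(d) applies to events defined by $\hat\ell$. By
\eqref{eq:F}, on training samples, masked or not,
\begin{equation}\label{eq:round}
\ell_i=(1\pm o(1))\hat\ell_i,\qquad
1-\ell_i=\sum\nolimits_{j\ne i}\ell_j=(1\pm o(1))(1-\hat\ell_i).
\end{equation}

\paragraph{Gradient Calculation.}
Each term of the loss has an input $\tilde X$ and a target. These are $X$ and
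$y$ for a labeled sample, and $\mathcal A(X)$ and $b$ for an unlabeled one.
Its \emph{residual} is $e_i=\I\{\text{target}=i\}-\ell_i(\tilde X)$, except
that $e_i=0$ for an unlabeled sample below the threshold. Let $\Av$ denote the
labeled average plus the unlabeled average. The speed of $w_{i,r}$ is
\begin{equation}\label{eq:gd}
\Av\Big[e_i\sum\nolimits_p\phi'(\ip{w_{i,r}}{\tilde x_p})\,\tilde x_p\Big].
\end{equation}

\begin{lemma}[residuals]\label{lem:res}
A training sample with $y\ne i$ and $\ell_i(X)\ge1/2$ doubles $i$. Moreover,
for $j\ne i$,
\[
\Av|e_i|=\tO(k^{-1}),\qquad
\Av[|e_i|\,\I_j]=\tO(k^{-2}),\qquad
\Av[e_i^-\,\I_i]=\tO(k^{-1.16}).
\]
\end{lemma}

\begin{proof}
All outputs are nonnegative, so $\ell_i\le e^{F_i}/k$. Suppose that $y\ne i$
and the sample does not double $i$. Then $F_i\le0.84\log k+O(1)$ by
\eqref{eq:f} and \eqref{eq:F}, so $\ell_i=O(k^{-0.16})$, with or without the
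mask. This proves the first claim and shows that $|e_i|=O(k^{-0.16})$ for such
a sample. If the sample does not involve $i$, the same argument gives
$|e_i|=O(1/k)$. The first two bounds now follow from \eqref{eq:freq}.

For the third, a sample with $y=i$ has $e_i<0$ only if it has a confident
wrong pseudo-label, and then it doubles some class. These samples, and those
that double $i$, have frequency $\tO(k^{-2})$. The other samples that involve
$i$ contribute $\tO(k^{-1}\cdot k^{-0.16})$.
\end{proof}

Put $V_{i,r,v}=\sum_{p\in\Pa_v}z_p\phi'(\ip{w_{i,r}}{x_p})$ if $v$ occurs and
is kept, and $V_{i,r,v}=0$ otherwise. Thus $0\le V_{i,r,v}\le O(1)$.

\begin{lemma}[feature gradients]\label{lem:grad}
For every $v\in\V$, the speed of $\ip{w_{i,r}}{v}$ is
$\Av[e_iV_{i,r,v}]+\mathcal E$, where
\[
-\sigma_0k^{-2-2\delta}\le\mathcal E\le\tO(\sigma_0k^{-2}).
\]
In particular, one iteration changes $a_{v,r}$ and $R_v$ by $\tO(\eta)$.
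\end{lemma}

\begin{proof}
Take the inner product of \eqref{eq:gd} with $v$. The Gaussian noise
contributes $\pm\tO(P/\sqrt d)=\pm\tO(k^{-5})$. The rest of $\mathcal E$ is
$\Av[e_iE]$, where $E=\sum_p\alpha_{p,v}\phi'(\ip{w_{i,r}}{\tilde x_p})$. By
Lemma~\ref{lem:func}, $0\le E\le\gamma\,\tO(\I_i+\sigma_0)$. So
Lemma~\ref{lem:res} gives
\[
-\gamma\,\tO(k^{-1.16}+\sigma_0k^{-1})\le\Av[e_iE]\le\gamma\,\tO(k^{-1}).
\]
Now use $\gamma=\tO(\sigma_0/k)$ and \eqref{eq:num}.
\end{proof}

\section{Proof for FixMatch}\label{app:main}

\subsection{Main Lemmas}

In this subsection $v\in\V_i$, $a=a_{v,r}$ and $V=V_{i,r,v}$.

\begin{lemma}[a weak feature grows]\label{lem:grow}
If $R_v\le0.9\log k$ and $a\ge\sigma_0$, then the speed of $a$ is at least
$\tOm(\kappa/k)\,\phi'(a)$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the event that a sample is multi-view with $y=i$ and
$Z_v^q\le1.1$. By left-closeness, $\Pr[\mathcal G]=\tOm(1/k)$. Split it into
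\[
\mathcal G_1=\mathcal G\cap\{1-\hat\ell_i(X)>\kappa/2\},\qquad
\mathcal G_2=\mathcal G\setminus\mathcal G_1 .
\]
By \eqref{eq:round}, a labeled sample in $\mathcal G_1$ has $e_i\ge\kappa/3$,
and an unlabeled sample in $\mathcal G_2$ passes the threshold with
pseudo-label $i$. With probability at least $\kappa$, the mask of the latter
erases the other feature of $\V_i$. Then $F_i(\tilde X)\le0.99\log k+o(1)$ by
\eqref{eq:f} and \eqref{eq:F}, so $e_i\ge1/2$. By Lemma~\ref{lem:rand}(d),
these two kinds of terms have total residual at least
\[
\tfrac\kappa3\big(\Pr[\mathcal G_1]-k^{-4}\big)
+\tfrac12\big(\kappa\Pr[\mathcal G_2]-k^{-4}\big)
\ge\tfrac\kappa3\Pr[\mathcal G]-k^{-4}=\tOm(\kappa/k).
\]

Since $a\ge\sigma_0$, \eqref{eq:pre} says that the patches of $v$ have
preactivations $(z_p\pm o(1))a$. By \eqref{eq:phi}, $V=O(\phi'(a))$ for every
term. For the terms above, $v$ is kept and some $z_p\ge1/C_p$, so
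$V=\Omega(\phi'(a))$. Lemmas~\ref{lem:res} and~\ref{lem:grad} now bound the
speed from below by
\[
\big(\tOm(\kappa/k)-\tO(k^{-1.16})\big)\phi'(a)-\sigma_0k^{-2-2\delta}.
\]
The positive term dominates, because $\kappa\ge k^{-\delta/2}$ and
$\phi'(a)\ge\sigma_0^{q-1}=\sigma_0/k$.
\end{proof}

\begin{lemma}[a strong feature stops growing]\label{lem:stop}
If $R_v\ge2.1\log k$, then the speed of $a$ is at most $k^{-2-2\delta}$.
\end{lemma}

\begin{proof}
A term has $e_iV>0$ only if its target is $i$ and $v$ is kept.

\emph{Correct targets.} Let $y=i$. Single-view samples contribute $O(k^{-3})$
to $\Av[e_iV]$. A multi-view input that keeps $v$ has
$F_i\ge2.1\log k-o(1)$. If it doubles no class, then
$\sum_{j\ne i}e^{F_j}=O(k)+\tO(k^{0.84})$, so $e_i=O(k^{-1.1})$. Otherwise
$\sum_{j\ne i}e^{F_j}=\tO(k^{1.68})$, so $e_i=\tO(k^{-0.42})$. These two cases
have frequencies $\tO(k^{-1})$ and $\tO(k^{-2})$. The total contribution is
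$\tO(k^{-2.1})$.

\emph{Wrong targets.} Define
\[
\mathcal W=\{y\ne i,\ \hat\ell_i(X)\ge0.7\},\qquad
h=\I\{\mathcal W\}\sum\nolimits_{p\in\Pa_v}z_p\phi'(z_p\hat a_{v,r}).
\]
By \eqref{eq:round} and Lemma~\ref{lem:res}, training samples in $\mathcal W$
double $i$, so they have frequency $\tO(k^{-2})$. On them
$V=h\pm\tO(\sigma_0)$ whenever $v$ is kept, by \eqref{eq:pre} and because
$\phi'$ is $\tO(1)$-Lipschitz.

An unlabeled sample with confident wrong target $i$ lies in $\mathcal W$,
since $\tau\ge3/4$. If its mask keeps the noisy feature $v$, then the mask
erases only a feature of $\V_y$. This cannot decrease $\hat\ell_i$, so
$e_i\le1/2$. On the other hand, every labeled sample in $\mathcal W$ has
$e_i=-\ell_i(X)\le-1/2$. Together these two groups contribute at most
\[
\tfrac12\big(\mathbb E_{\mathrm{unlabeled}}\,h-\mathbb E_{\mathrm{labeled}}\,h\big)
+\tO(\sigma_0k^{-2})\le k^{-4}+\tO(\sigma_0k^{-2}),
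\]
by Lemma~\ref{lem:rand}(d).

All other terms are nonpositive. By Lemma~\ref{lem:grad} and \eqref{eq:num},
the speed is at most $\tO(k^{-2.1}+\sigma_0k^{-2})\le k^{-2-2\delta}$.
\end{proof}

\subsection{Proof of Induction Hypothesis~\ref{hyp}}

\begin{lemma}\label{lem:close}
For all $t\le T_0$, Induction Hypothesis~\ref{hyp} holds with the stronger
bounds $o(\beta)$, $o(k^{-2})$ and $2.1\log k+o(1)$.
\end{lemma}

\begin{proof}
At $t=0$ all feature correlations are at most $\sigma_0\log k=o(\beta)$ in
absolute value, so the claim holds. Assume the hypothesis at all iterations
before $t$. The elapsed time is $O(k^{2+\delta})$.

(a) If $v\notin\V_i$, then $V_{i,r,v}=\tO(\beta^{q-1})\le\sigma_0$ by
\eqref{eq:pre}, and $V_{i,r,v}=0$ unless the sample involves the class of $v$.
If $v\in\V_i$ and $a_{v,r}\le0$, then
$V_{i,r,v}=\tO(\sigma_0^{q-1})=\tO(\sigma_0/k)$. In both cases
Lemmas~\ref{lem:res} and~\ref{lem:grad} bound the absolute speed by
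$\tO(\sigma_0k^{-2})$. The total movement in these cases is
$\tO(\sigma_0k^\delta)=o(\beta)$. A step on which $a_{v,r}$ becomes negative
overshoots zero by only $\tO(\eta)$.

(b) In \eqref{eq:gd}, the patch containing $\xi$ contributes $O(1/N_l)$ to the
absolute speed of $\ip{w_{i,r}}{\xi}$. All other patches contribute
$\tO(P/\sqrt d)$ by Lemma~\ref{lem:rand}(b). The total movement is
$\tO(k^{-3+\delta})$.

(c) Consider the last iteration up to $t$ with $R_v<2.1\log k$. The next step
adds $\tO(\eta)$ to $R_v$. By Lemma~\ref{lem:stop}, all later steps together
add $O(mk^{-\delta})=o(1)$, since $\phi$ is nondecreasing and $1$-Lipschitz.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:feat}}

The upper bound is in Lemma~\ref{lem:close}. For the lower bound, fix $v$ and
choose $r$ with $a_{v,r}^{(0)}\ge\sigma_0$. Until $R_v$ first exceeds
$0.9\log k$, Lemma~\ref{lem:grow} makes $a_{v,r}$ increase. For
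$x\in[\sigma_0,\log k]$ we have $x/\phi'(x)\le\max\{x,x^{2-q}\}\le k$. So
going from $x$ to $2x$ takes time $\tO(k^2/\kappa)$. After $O(\log k)$
doublings $a_{v,r}$ would reach $\log k$, and then $R_v\ge\log k-\varrho$.
Hence $R_v$ exceeds $0.9\log k$ within time $\tO(k^{2+\delta/2})$, which is
before iteration $T_0$.

Let $t\le T_0$ be the last iteration with $R_v>0.9\log k$. If $t=T_0$ we are
done. Otherwise $R_v^{(t+1)}\ge0.9\log k-o(1)$. The kernels with
$a_{v,r}^{(t+1)}<\sigma_0$ account for at most $m\sigma_0=o(1)$ of this score.
By Lemma~\ref{lem:grow}, the other $a_{v,r}$ only increase from $t+1$ to
$T_0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Combine Theorem~\ref{thm:feat} with \eqref{eq:f} and \eqref{eq:F}. For a
multi-view training sample and $j\ne y$,
\[
F_y\ge1.8\log k-o(1),\qquad F_j\le1.68\log k+o(1).
\]
For a single-view training sample,
\[
F_y\ge0.9\,C_p^{-q}\log k-o(1),\qquad F_j\le4.2\,\Gamma\log k+o(1)=o(\log k).
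\]
This proves (a).

For (b), \eqref{eq:gd} gives
$\|w_{i,r}\|\le2\sigma_0\sqrt d+O(\eta T_0P)\le3\sigma_0\sqrt d$. A fresh
sample from $\mathcal D_m$ or $\mathcal D_s$ is independent of the kernels.
With probability $1-e^{-\Omega(\log^2k)}$ it has $\tO(1)$ features, and every
$|\ip{w_{i,r}}{\xi_p}|$ is at most $\log k$ standard deviations. This bound is
$o(\sigma_0)$ in feature patches and $\tO(\sigma_0^2)$ in background patches.
The proof of Lemma~\ref{lem:func} used nothing else about the sample. So
\eqref{eq:F} holds for it, and the same two displays apply. \qed

\section{Proof for Longer Training}\label{app:long}

This appendix proves Proposition~\ref{prop:long}. We let the two bounds on
$R_v$ move with time. Write $u=\eta t$ and $u_0=\eta T_0$. Let
$g(x)=e^{-x}(1+k^{-2}e^{0.8x})$, and define $\theta$ by $g(\theta(u))=1/u$ and
$\theta(0)=-\infty$. Since $0.2\le-(\log g)'\le1$, we have
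$0<\theta'(u)\le5/u$. Also $\theta(u)\ge\log u$, with equality up to $O(1)$
for $u\le k^{2.5}$. Put
\begin{align*}
D&=\max\{0.89\log k,\ \theta(u-u_0)-0.2\log k\}, & B&=1+k^{-2}e^{0.8\theta(u)},\\
U&=1+\max\{2.1\log k,\ \theta(u)+0.01\log k\}, & Q&=e^{-D}B .
\end{align*}
Call $u$ \emph{early} if $u\le k^{2.3}$. Then $B=O(1)$,
$D\le2.1\log k+O(1)$ and $U\le2.31\log k+O(1)$. Otherwise call $u$
\emph{late}. Then $D=\theta(u)-0.2\log k\pm O(1)$ and
$U=\theta(u)+0.01\log k+1$. At all times $U=O(\log k)$ and
\begin{equation}\label{eq:DU}
2D\ge0.8U+0.1\log k-O(1),\qquad
Q=\Theta\big(\min\{k^{-0.89},\ k^{0.2}/(u-u_0)\}\big).
\end{equation}
For the first inequality, note that $U=2.1\log k+1$ if $u\le2u_0$. If
$u\ge2u_0$, then $D\ge\theta(u)-0.2\log k-O(1)$ and
$U\le\theta(u)+0.1\log k+1$. By the second relation, the sum of $\eta Q$ over
all iterations is $\tO(k^{0.2})$, and the speed of $D$ is $O(k^{-0.2}Q)$.

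We show by induction, for $T_0\le t\le T$, that parts (a) and (b) of Induction
Hypothesis~\ref{hyp} hold and that $D\le R_v\le U$ for all $v$.
Lemma~\ref{lem:close} and Theorem~\ref{thm:feat} start the induction. Given
these bounds and \eqref{eq:DU}, the proof of Theorem~\ref{thm:main} applies at
iteration $T$.

\paragraph{Pseudo-Labels Are Correct.}
Since $m\varrho\le1$, a kept feature has $f_v=Z_vR_v\pm O(1)$. By
\eqref{eq:DU}, every multi-view training sample has
$1-\ell_y=\tO(e^{-2D}(k+e^{0.8U}))=\tO(k^{-0.1})$. So it passes the threshold
with its true label. The update is therefore $-\eta(\nabla L+J)$. Here $L$ is
the fixed loss formed by the labeled terms and the unlabeled multi-view terms
with true targets, and $J$ comes from the unlabeled single-view terms.

Both $\|J\|=\tO(PN_{u,s}/N_u)$ and the Gaussian cross terms $\tO(P/\sqrt d)$
are at most $k^{-3}/(\eta T)=O(k^{-3}Q)$. Over the whole run they move any
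correlation by $O(k^{-3})$. From now on $\Av$ includes only the terms of $L$.

\paragraph{Small Correlations Stay Small.}
Every term has $F_y\ge D-O(1)$. Using $\ell_j\le e^{F_j-F_y}$ and
\eqref{eq:freq},
\begin{equation}\label{eq:long}
\Av|e_i|=\tO\big(e^{-D}(1+k^{-1}e^{0.4U})^2\big)=\tO(k^{0.01}Q),
\qquad |e_i|=\tO(k^{2.01}Q)\ \text{for each term}.
\end{equation}
As in Lemma~\ref{lem:close}, the further movement is
$\tO(k^{0.21}(\beta^{q-1}+\gamma)+k^{-3})=o(\beta)$ in part (a), and
$\tO(k^{2.21}/N_l+k^{-3})=o(k^{-2})$ in part (b). Also, the speed of $a_{v,r}$
is $\Av[e_iV_{i,r,v}]\pm\tO(k^{-0.99}Q)$.

\paragraph{The Upper Bound.}
Suppose that $v\in\V_i$ and $R_v\ge U-1$. Terms with label $i$ that keep $v$
and have $Z_v\ge1$ satisfy $F_i\ge U-O(1)$. As in \eqref{eq:long}, their total
residual is $\tO(g(U))=\tO(k^{-0.002}/u)$. The other terms with
$e_iV_{i,r,v}>0$ are single-view, and contribute $\tO(k^{-0.99}Q)$ by
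\eqref{eq:freq} and \eqref{eq:long}. Summed over time and over the $m$
kernels, all contributions are $o(1)$. Since $U$ is nondecreasing,
$R_v\le U-1+o(1)$ throughout.

\paragraph{Most Features Keep Pace.}
We first bound $L$ by the perceptron argument \citep{novikoff1962}. Let
$G=\Av[1-\ell_y]$. All outputs are $O(\log k)$, so $G\le L\le\tO(G)$. For each
$v$ choose a kernel of its class with
$a_{v,r}\ge R_v/m\ge0.89\varrho\log k$. Let $W$ be the direction in parameter
space that adds each $v$ to its chosen kernel, so that $\|W\|^2=2k$. On that
kernel, the patches of $v$ with $z_p\ge2/\log k$ have $\phi'=1$. Hence every
term has $\ip{\nabla F_y}{W}\ge1-o(1)$ and $\ip{\nabla F_j}{W}\le0.8+o(1)$ for
$j\ne y$. It follows that $\ip{-\nabla L}{W}\ge0.1G$, and so
$\|\nabla L\|^2\ge2cL^2$ with $c=\tOm(1/k)$.

The gradient of $L$ is Lipschitz with constant $\tO(P^2)\le1/\eta$. One step
therefore changes $L$ by at most $\frac\eta2(\|J\|^2-\|\nabla L\|^2)$. So
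$\Lambda=L-(u-u_0)/(\eta T)^2$ decreases by at least $\eta cL^2$ per step.
While $\Lambda$ stays positive, $1/\Lambda$ gains at least $\eta c$ per step.
Thus $L=\tO(k/u)$ at late times.

For $v\in\V_i$, let $H_v$ be the total residual $e_i$ of the unlabeled terms
with label $i$ whose mask erases the other feature of $\V_i$. Let $M$ be the
$\lceil k/2\rceil$-th smallest of the $2k$ scores. At least $k/2$ classes $j$
have both scores at least $M$. At late times
$D\ge\max\{\log k,0.8U\}+\Omega(\log k)$, so every term has
$\ell_j\ge e^{F_j-F_y}/2$. Applying Lemma~\ref{lem:rand}(d) to $A_v$, and to
$A_{v,j}$ for these classes $j\ne i$, gives
\[
H_v=\tOm\big(e^{-R_v}(1+k^{-2}e^{0.8M})\big).
\]
Summing over the features with $R_v\le M$ yields $G=\tOm(k\,g(M))$. Hence
$g(M)=\tO(1/u)$, so $M\ge\theta(u)-O(\log\log k)$. We conclude that
$H_v=\tOm(e^{-R_v}B)$ at late times.

\paragraph{The Lower Bound.}
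One step changes $R_v-D$ by $o(1)$, so we may assume $R_v\le D+1$. At late
times we have just shown $H_v=\tOm(Q)$. At early times the event $A_v$ alone
gives $H_v=\tOm(\min\{k^{-1},e^{-D}\})=\tOm(k^{-0.11}Q)$. By \eqref{eq:freq},
\[
\Av[e_i^-V_{i,r,v}]=\tO\big(e^{-D}(k^{-1}e^{0.4D}+k^{-2}e^{0.4(D+U)})\big).
\]
This is $\tO(k^{-0.16}Q)$ at early times and $\tO(k^{-0.07}Q)$ at late times.
So the negative terms, the error $\tO(k^{-0.99}Q)$ and the speed of $D$ are
all $\tO(k^{-0.05})H_v$. For the kernel chosen above, $a_{v,r}$ lies in the
linear part of $\phi$ and has speed at least $H_v/2$. For each of the other
kernels it has speed at least $-\tO(k^{-0.05})H_v$. Hence $R_v-D$ increases,
which completes the induction. \qed

\end{document}
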